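# Optimal Detection of Qualitative Interactions with Applications to Differential Network Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Studies that compare sub-populations often ask whether any of $m$ associations shows a qualitative interaction. The usual answer combines one supremum p-value per association. We determine the sharp minimax detection boundary for this question as $m\to\infty$, for every closed null region in every fixed dimension, with the remaining associations treated as nuisance parameters. The boundary is an envelope of plurisubharmonic functions. One test attains it without knowing the number or size of the interactions. The test needs known variance bounds, a known bound of at most $m^{1-c}$ on the spectral norm of the covariance, and a sample size $n$ with $n/\log m\to\infty$. No test does better, even for Gaussian data.

For independent Gaussian estimates and the usual qualitative null regions, monotone combinations of supremum p-values are strictly suboptimal, except where the Bonferroni test is already optimal. When a fraction $m^{-\beta}$ of the associations are absence/presence interactions, such combinations need a sample larger than the optimal one by a factor of order $1/\beta$ as $\beta\to0$. For two Gaussian correlation networks on $p$ genes with bounded spectra, the absence/presence boundary is attained when $n/\log p\to\infty$ and is sharp when $n\ge p\log^2p$.

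## 1 Introduction

Genomic studies compare thousands of associations between sub-populations. The differences of most interest are often qualitative: an association changes sign, or is present in one sub-population and absent in another. A first question is whether any such difference exists. In differential network analysis, this asks whether two networks differ in their edges, and not only in their edge weights.

For a single association, Gail and Simon (1985) gave a likelihood ratio test for a change of sign. Hudson and Shojaie (2020) argued that absence cannot be tested directly, and proposed to test whether one absolute association is more than $\kappa$ times the other. They applied this test, with a Bonferroni adjustment, to all gene pairs in a pathway. Their discussion raises two issues. Their p-values are suprema over a composite null region, so the method may not be optimal. They also expect qualitative interactions to require more information than quantitative ones.

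In this paper we settle both issues for the problem of detecting interactions among many associations. Theorem 1 gives the sharp minimax boundary for an arbitrary closed null region in fixed dimension. The test that attains it uses bounds on second moments and no other distributional assumption. For independent Gaussian estimates, we then find the boundary for monotone combinations of supremum p-values and determine exactly when it falls short. We also prove the expected gap between qualitative and quantitative hypotheses. Theorem 2 carries the boundary over to Gaussian correlation networks with bounded spectra, where the edge estimates are dependent and the gene variances are unknown.

The boundary is defined by a variational problem. For absence/presence interactions we evaluate it in closed form when the interactions are rare, and bound it elsewhere.

## 2 Background

### 2.1 Notation

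There are $d$ sub-populations, with $d$ fixed, and $m$ features. From sub-population $g$ we observe i.i.d. vectors $Y_{g1},\dots,Y_{gn}\in\mathbb R^m$ with mean $(\mu_{g1},\dots,\mu_{gm})$ and covariance $\Sigma_g$. The $d$ samples are independent. For known $\delta\ge0$ and $\lambda\ge1$, the model consists of all distributions with
$$
\max_{g,j}\Sigma_{g,jj}\le1+\delta,\qquad \max_g\|\Sigma_g\|\le\lambda, \tag{1}
$$
where $\|\cdot\|$ is the spectral norm. We call $N=m/\lambda$ the effective number of features and put $L=\log N$. All limits are taken as $m\to\infty$, with
$$
\delta\to0,\qquad n/\log m\to\infty,\qquad N\ge m^{c}\ \text{ for some fixed }c>0. \tag{2}
$$
We measure the associations of feature $j$ by
$$
\theta_j=\sqrt{n/(2L)}\,(\mu_{1j},\dots,\mu_{dj})\in\mathbb R^d .
$$

Let $\Theta_0\subset\mathbb R^d$ be a nonempty closed null region. For $d=2$, let $\theta_{\max}$ and $\theta_{\min}$ be the larger and smaller absolute coordinates of $\theta$. The relative difference null region of Hudson and Shojaie is
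$$
\Theta_0^\kappa=\{\theta:\theta_{\max}\le\kappa\theta_{\min}\},\qquad\kappa>1 .
$$
The positive/negative null region is the union of the non-negative and non-positive quadrants, and the omnibus region is its intersection with $\Theta_0^\kappa$. All three are finite unions of closed convex cones and have nonempty interior. Since they are cones, the rescaling above does not change the hypotheses.

We write points of $\mathbb C^d$ as $z=s+it$ with $s,t\in\mathbb R^d$, and put $z^2=\sum_g z_g^2$. Thus $\operatorname{Re}z^2=|s|^2-|t|^2$. A function $u:\mathbb C^d\to[-\infty,\infty)$ is *plurisubharmonic* (psh) if it is upper semicontinuous and is subharmonic or identically $-\infty$ on every complex line. The basic example is $\log|F|$ with $F$ entire.

### 2.2 Testing Many Composite Null Hypotheses

Let $\Theta_1$ be a nonempty closed set, disjoint from $\Theta_0$, whose points at distance less than one from $\Theta_0$ form a bounded set. For fixed $\beta\in(0,1)$ we test
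$$
H_0:\theta_j\in\Theta_0\text{ for all }j
\qquad\text{against}\qquad
H_1:\#\{j:\theta_j\in\Theta_1\}\ge mN^{-\beta}.
$$
Under $H_1$ the other $\theta_j$ are unrestricted. The risk of a test $\varphi$ is
$$
\sup_{H_0}\mathbb E\varphi+\sup_{H_1}\mathbb E(1-\varphi),
$$
with suprema over the model. A sequence of tests is *consistent* if its risk tends to zero, and *powerless* if the lower limit of its risk is at least one.

### 2.3 Existing Methodology

For independent normal means and $\Theta_0=\{0\}$, the sharp boundary is due to Ingster (1997) and Donoho and Jin (2004). Cai and Wu (2014) and Kotekal (2021) extend it to general known null distributions. Hall and Jin (2008) study strong dependence, and Delaigle, Hall and Jin (2011) study Studentized statistics. In these works the null features have no free means.

With a composite null, many p-values are conservative. Zhao, Small and Su (2019) recover power in tests for qualitative interaction by conditioning on the small p-values. Minimax rates for composite nulls appear in Juditsky and Nemirovski (2002), Blanchard, Carpentier and Gutzeit (2018) and Kania et al. (2025).

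The closest work is that of Carpentier et al. (2021). They estimate the smallest of $m$ independent unit-variance normal means, and when $m^{1-\beta}$ means equal the smallest, their rate is $\beta^2\sqrt{\log m}$. That result is one-dimensional and holds up to constants. Every fixed $\beta$ gives the same order, so a rate does not locate the detection boundary. We know of no sharp boundary for the null regions of Section 2.1, or for general closed null regions in $\mathbb R^d$.

We use several known ideas. Duality between testing and approximation goes back to Lepski, Nemirovski and Spokoiny (1999), and Polyanskiy and Wu (2019) combine it with complex analysis. Approximation of psh functions by Bergman kernels is due to Demailly (1992); see Berman (2009) for envelopes. Unbiased estimation of a Taylor polynomial about a pilot estimate is described by Nemirovski (2000).

## 3 Proposed Methodology

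### 3.1 The Detection Boundary

For $a\in\mathbb R^d$ let $D(a)=\min\{\operatorname{dist}(a,\Theta_0),1\}$. Define
$$
q(s)=\max_{a\in\mathbb R^d}\Big\{\tfrac12+\tfrac12D(a)^2-|s-a|^2\Big\},
\qquad
M(s)=\max_{a\in\mathbb R^d}\big\{D(a)^2-|s-a|^2\big\}.
$$
Let $\mathcal U$ be the class of psh functions $u$ on $\mathbb C^d$ such that
$$
u(s+it)\le q(s)+|t|^2\ \text{ on }\mathbb C^d,\qquad u\le0\ \text{ on }\Theta_0. \tag{3}
$$
The *detection exponent* of $\theta\in\mathbb R^d$ is
$$
U(\theta)=\sup_{u\in\mathcal U}u(\theta).
$$

To interpret (3), consider averaging some function of Gaussian estimates over the features. The expectation of one term is an entire function of $\theta_j$, say of modulus $N^{u}$. The first inequality reflects the need to control sampling noise. The second ensures that the unknown null parameters cannot move the average much. A fraction $N^{-\beta}$ of features at $\theta$ then contributes $N^{u(\theta)-\beta}$, which is visible when $\beta<u(\theta)$.

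**Theorem 1.** *Assume (2), let $\Theta_0$ and $\Theta_1$ be as in Section 2, and put $\beta^*=\inf_{\theta\in\Theta_1}U(\theta)$.*

*(i) If $\beta<\beta^*$, the test of Section 3.2 is consistent over the model (1). This test does not depend on $\beta$ or $\Theta_1$.*

*(ii) If $\beta>\beta^*$, every sequence of tests is powerless. This holds even if the data are Gaussian with known covariance and every $\theta_j$ lies in $\Theta_0\cup\Theta_1$.*

Thus heavy tails and skewness do not change the minimax boundary, and dependence enters only through $N=m/\lambda$.

### 3.2 A Test Attaining the Boundary

The construction has two steps. We find a non-negative function $G$ that is small on $\Theta_0$ and roughly $N^U$ or larger elsewhere. We then estimate the average of $G(\theta_j)$ with negligible bias. Set
$$
\rho=\max\big\{L^{-1/2},\ (n^{-1}\log m)^{1/10},\ \delta^{1/2}\big\},
$$
which tends to zero. Define
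$$
\Psi(z)=\begin{cases}0,&\operatorname{dist}(z,\Theta_0)<\rho,\\ q(s)+(1-\rho)|t|^2,&\text{otherwise.}\end{cases}
$$
Let $\mathcal H$ be the Hilbert space of entire functions with $\|f\|_{\mathcal H}^2=\int_{\mathbb C^d}|f|^2N^{-\Psi}<\infty$. For an orthonormal basis $(e_l)$ of $\mathcal H$, put
$$
G(z)=\sum_l e_l(z)\,\overline{e_l(\bar z)} .
$$
This function is entire. On $\mathbb R^d$ it is the diagonal of the Bergman kernel of $\mathcal H$, so it is non-negative there.

**Lemma 1.** *For large $m$, uniformly in $\Theta_0$:*

*(a) $G\le N^\rho$ on $\Theta_0$;*

*(b) $|G(s+it)|\le N^{q(s)+(1-\rho/2)|t|^2+6\rho}$ on $\mathbb C^d$;*

*(c) $G(\theta)\ge N^{M(\theta)-6\rho}$ on $\mathbb R^d$.*

*For fixed $\Theta_0$, the function $U$ is lower semicontinuous, and:*

*(d) if $U(\theta_0)>\beta'$, then $G\ge N^{\beta'}$ on a fixed real neighborhood of $\theta_0$ for large $m$.*

For the second step, put $Z_{gij}=\sqrt{n/(2L)}\,Y_{gij}$. We use $n_0=\lceil\rho^2n\rceil$ observations from each sample to form a pilot estimate $\tilde\theta_j$. Each of its coordinates is the median of the means of $\lceil16\log m\rceil$ equal blocks, with leftover observations discarded.

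Let $P_j$ be the Taylor polynomial of $G$ at $\tilde\theta_j$ of total degree $J=\lceil\rho^{-7}L\rceil$. We estimate $P_j(\theta_j)$ from the remaining $n_1=n-n_0$ observations. To do so, we replace the monomial with exponents $(k_1,\dots,k_d)$ by the U-statistic
$$
\prod_{g=1}^d\binom{n_1}{k_g}^{-1}\sum_{|I|=k_g}\ \prod_{i\in I}Z_{gij}. \tag{4}
$$
Call the result $\hat P_j$. The test rejects $H_0$ when
$$
T=\frac1m\sum_{j=1}^m\hat P_j>N^{11\rho}.
$$

The statistic is affine in each observation vector. Its conditional mean and variance therefore depend only on the first two moments of the data, and no normal approximation is needed.

**Lemma 2.** *Let $\bar G=m^{-1}\sum_jG(\theta_j)$. For large $m$, uniformly over $\Theta_0$ and the model (1), the following holds with probability at least $1-d/m$:*
$$
|\mathbb E(T\mid\text{pilot})-\bar G|\le N^{-1},\qquad
\operatorname{Var}(T\mid\text{pilot})\le4N^{20\rho}\,\bar G .
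$$

The converse in Theorem 1 rests on the next lemma, which says that null features can hide the signal. Let $\phi_\theta$ be the density of $\mathcal N(\theta,I_d/(2L))$, and write $\phi_\pi=\int\phi_\theta\,d\pi(\theta)$.

**Lemma 3.** *Let $\theta\notin\Theta_0$ and $U(\theta)<\beta'<1$. There is a compact $K\subset\Theta_0$ such that, for large $N$, there are finitely supported probability measures $\pi_0$ on $K$ and $\pi_1$ on $K\cup\{\theta\}$ with*
$$
\pi_1(\{\theta\})\ge\tfrac12N^{-\beta'},\qquad
\int\big(\phi_{\pi_0}^{1/2}-\phi_{\pi_1}^{1/2}\big)^2=o(1/N).
$$

### 3.3 Comparison with Supremum p-Values

Consider the *independent Gaussian model*, in which the data are normal, $\Sigma_g=I$ and $N=m$. The estimates $X_j\sim\phi_{\theta_j}$ are sufficient. Up to scale, the signed likelihood ratio statistic of feature $j$ is
$$
\Delta_j=\operatorname{dist}(X_j,\Theta_0)-\operatorname{dist}(X_j,\Theta_0^c).
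$$
Supremum p-values, including those of Gail–Simon and Hudson–Shojaie, are non-increasing functions of $\Delta_j$. We call a test *monotone* if it is a coordinatewise non-decreasing function of $(\Delta_1,\dots,\Delta_m)$. The Bonferroni, Simes, Fisher and higher criticism combinations are all monotone.

**Proposition 1.** *Let $\Theta_0$ be a closed cone with nonempty interior. In the independent Gaussian model, a consistent monotone test exists if $\beta<\inf_{\Theta_1}M$, and all monotone tests are powerless if $\beta>\inf_{\Theta_1}M$.*

The Bonferroni test rejects when $\max_j\Delta_j$ exceeds a threshold $1+o(1)$. By Gaussian tail bounds, a feature at $\theta$ does so with probability $m^{B(\theta)-1+o(1)}$, where
$$
B(\theta)=\max_{a:D(a)=1}\{1-|\theta-a|^2\}.
$$
So $B$ is the detection exponent of that test. We always have $B\le M\le U\le q$.

**Proposition 2.** *Let $\Theta_0$ be a finite union of closed convex cones, and let $\theta\notin\Theta_0$. If $B(\theta)=q(\theta)$, the four exponents agree at $\theta$. Otherwise $M(\theta)<U(\theta)$.*

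Hence, wherever the Bonferroni test is suboptimal, so is every other monotone combination. The next result separates quantitative from qualitative hypotheses.

**Proposition 3.** *(i) If some polynomial vanishes on $\Theta_0$ but not at $\theta$, then $U(\theta)=q(\theta)>1/2$.*

*(ii) If $\Theta_0$ is a closed cone with nonempty interior, then $U(b\theta)=O(\sqrt b)$ as $b\downarrow0$, for each $\theta$.*

Part (i) covers the null hypothesis of equal associations. When $\beta\le1/2$, quantitative interactions are thus detectable at every fixed multiple of $\sqrt{L/n}$. By part (ii), qualitative interactions need a positive minimum multiple for every $\beta>0$. For $\Theta_0=\{0\}$, part (i) recovers the Ingster–Donoho–Jin boundary under the second-moment model (1).

### 3.4 Absence/Presence Interactions

Take $\Theta_0=\Theta_0^\kappa$ and, for $r>0$,
$$
\Theta_1=\{\theta:\theta_{\min}=0,\ \theta_{\max}\ge\sqrt r\}.
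$$
For a given effect size, $r$ is proportional to the sample size. By symmetry, the critical exponent in Theorem 1 is
$$
\beta_\kappa(r)=\inf_{b\ge\sqrt r}U(b,0).
$$
Put $\bar\kappa=\sqrt{1+\kappa^2}$ and $r_1=\{\bar\kappa-1/(2\bar\kappa)\}^2$.

**Proposition 4.** *(i) The Bonferroni exponent is $1-(\bar\kappa-\sqrt r)_+^2$. The best monotone exponent is $r/\kappa^2$ for $r\le\kappa^4/\bar\kappa^2$, and equals the Bonferroni exponent otherwise. It is strictly smaller than $\beta_\kappa(r)$ exactly when $r<r_1$.*

*(ii) There is $r_0<r_1$, depending on $\kappa$, such that*
$$
\beta_\kappa(r)=\begin{cases}\dfrac12+\dfrac r{2\kappa^2+1},&r_0\le r\le r_1,\\[6pt] 1-(\bar\kappa-\sqrt r)_+^2,&r\ge r_1.\end{cases}
$$

*(iii) If $\beta<1/2$ and $r>\kappa^2\beta^2/(2-4\beta)$, then $\beta_\kappa(r)>\beta$. For every $r>0$,*
$$
\beta_\kappa(r)^2\le\frac{2r\,(1+2r/\bar\kappa^2)}{\kappa^2-1}.
$$

As $\beta\to0$, the critical value of $r$ lies between $(\kappa^2-1)\beta^2/2$ and $\kappa^2\beta^2/2$, up to factors $1+o(1)$. Monotone tests need $\kappa^2\beta$, and the value for the Bonferroni test stays above $(\bar\kappa-1)^2$. Table 1 evaluates the formulas.

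| $\beta$ | Bonferroni | Best monotone test | Optimal test |
|---|---|---|---|
| 0.10 | 1.66 | 0.40 | between 0.014 and 0.025 |
| 0.25 | 1.88 | 1.00 | between 0.09 and 0.25 |

*Table 1: Asymptotic critical values of $r$ for $\kappa=2$ in the independent Gaussian model.*

## 4 Differential Network Analysis

Suppose we observe $n$ i.i.d. Gaussian expression profiles of $p$ genes in each of two independent samples. The means and the positive variances are unknown. The correlation matrices satisfy $\|\mathbf R_g\|\le\Lambda$ for a known constant $\Lambda>1$. Let $m=p(p-1)/2$.

The null hypothesis is that $(\mathbf R_{1,jk},\mathbf R_{2,jk})\in\Theta_0^\kappa$ for all $j<k$. The alternative is that at least $m^{1-\beta}$ gene pairs are uncorrelated in one sub-population and have absolute correlation at least $\sqrt{2r\log m/n}$ in the other.

**Theorem 2.** *Fix $\kappa>1$, $\Lambda>1$, $r>0$ and $\beta\in(0,1)$, and let $p\to\infty$.*

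*(i) If $\beta<\beta_\kappa(r)$ and $n/\log p\to\infty$, there is a consistent test that does not depend on $r$ or $\beta$.*

*(ii) If $\beta>\beta_\kappa(r)$ and $n\ge p\log^2p$, every sequence of tests is powerless.*

No sparsity of the networks is assumed beyond the spectral bound, and the size guarantee needs no minimum edge strength. The test is that of Section 3.2, applied to products of standardized expression levels.

## 5 Discussion

One variational problem gives the minimax boundary for detecting violations of any closed null region. It shows that qualitative interactions require more information than quantitative ones. It also shows that monotone combinations of supremum p-values lose information unless the interactions are very rare. Such combinations treat each null feature as if it sat at its least favorable value, although the features jointly carry information about where the null parameters lie.

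The results are asymptotic, and the tuning constants were chosen to keep the proofs short. We make no claim about performance at a given sample size. The test establishes that interactions exist but does not locate them. We have not found a closed form for $\beta_\kappa(r)$ below $r_0$, and we do not know the sharp network boundary when $n<p\log^2p$.

## Appendix

### Preliminaries

Inequalities involving $m$ or $N$ are asserted for sufficiently large values. Since $\rho\ge L^{-1/2}$, any constant times a fixed power of $L/\rho$ is at most $N^\rho$.

Put $w=(1+D^2)/2$, and for $a\in\mathbb R^d$ define the pluriharmonic functions
$$
h_a(z)=w(a)-\operatorname{Re}(z-a)^2,\qquad u_a(z)=D(a)^2-\operatorname{Re}(z-a)^2 .
$$
Then $Q(z):=q(s)+|t|^2=\sup_ah_a(z)$. Since $u_a\le h_a$ and $u_a\le0$ on $\Theta_0$, we have $u_a\in\mathcal U$. Hence $0\le M\le U\le q\le1$. Also $q\ge w\ge1/2$.

The maximizers defining $q(s)$ and $M(s)$ lie within distance one of $s$, so $q$ is 2-Lipschitz. From $|a-\theta|^2\le2|a-s|^2+2|s-\theta|^2$ we obtain
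$$
2q(s)-2|s-\theta|^2\le1+M(\theta). \tag{5}
$$

We use the following case of the Ohsawa–Takegoshi theorem (Ohsawa, 1988).

**Extension theorem.** *There is a constant $C_d$ such that, if $\psi$ is psh on $\mathbb C^d$ and $\psi(z_0)>-\infty$, some entire $f$ satisfies $f(z_0)=1$ and*
$$
\int_{\mathbb C^d}|f|^2e^{-\psi}(1+|z-z_0|^2)^{-d-1}\le C_d\,e^{-\psi(z_0)} .
$$

### Theoretical Results for the Detection Boundary

**Proof of Lemma 1.** Let
$$
\mathcal K(z)=\sum_l|e_l(z)|^2=\sup_{f\ne0}|f(z)|^2/\|f\|_{\mathcal H}^2 .
$$
Then $G=\mathcal K$ on $\mathbb R^d$ and $|G(z)|^2\le\mathcal K(z)\mathcal K(\bar z)$. The sub-mean value inequality on a ball of radius $\rho$ gives
$$
\mathcal K(z)\le C\rho^{-2d}\,N^{\sup_{|z'-z|<\rho}\Psi(z')} .
$$
For $z\in\Theta_0$ the supremum is zero, which proves (a). In general it is at most
$$
q(s)+2\rho+(1-\rho)(|t|+\rho)^2\le q(s)+(1-\rho/2)|t|^2+5\rho,
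$$
which proves (b).

For (c), take $f(z)=N^{-(1-2\rho)(z-a)^2/2}$. We always have $D(a)^2-|s-a|^2\le q(s)$. If $\operatorname{dist}(z,\Theta_0)<\rho$, then $D(a)^2-|s-a|^2\le2\rho$ and $|t|<\rho$. In both cases of the definition of $\Psi$,
$$
|f(z)|^2N^{-\Psi(z)}\le N^{-(1-3\rho)D(a)^2+3\rho-\rho|z-a|^2}.
$$
Since $\int N^{-\rho|z-a|^2}=\{\pi/(\rho L)\}^d\le1$, we get $\|f\|_{\mathcal H}^2\le N^{-D(a)^2+6\rho}$. Also $|f(\theta)|^2\ge N^{-|\theta-a|^2}$. Maximizing over $a$ proves (c).

For (d), choose $u\in\mathcal U$ and $\eta\in(0,1/4)$ so that the psh function
$$
v(z)=(1-4\eta)u(z)-2\eta\operatorname{Re}(z-\theta_0)^2-\eta
$$
has $v(\theta_0)>\beta'$. Put $\tilde v=v+\eta|z-\theta_0|^2$. Then $\tilde v\le-\eta$ on $\Theta_0$, and
$$
\tilde v(z)\le q(s)+(1-\eta)|t|^2-\eta|s-\theta_0|^2-\eta. \tag{6}
$$
Let $R^2=2/\eta$. By upper semicontinuity and compactness, there is $\rho_0\in(0,\eta/4)$ such that $\tilde v(z)<0$ whenever $|s-\theta_0|\le R$ and $\operatorname{dist}(z,\Theta_0)\le3\rho_0$.

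We claim that, for real $h$ with $|h|\le\rho_0$ and for $\rho\le\rho_0$,
$$
\tilde v(z)\le\Psi(z+h)\quad\text{for all }z. \tag{7}
$$
If $|s-\theta_0|>R$, then (6) gives $\tilde v(z)\le-1+(1-\eta)|t|^2$, which implies (7) in both cases of the definition of $\Psi$. If $|s-\theta_0|\le R$ and $\operatorname{dist}(z+h,\Theta_0)<\rho$, then $\tilde v(z)<0$. In the remaining case, (7) follows from (6) and the Lipschitz bound on $q$, with $\eta/2$ to spare.

Apply the extension theorem to $\psi(z)=Lv(z-h)$ at $\theta=\theta_0+h$. Once $\eta L\ge d+1$, we have $N^{-\eta|z-\theta|^2}\le(1+|z-\theta|^2)^{-d-1}$. So (7) gives $\|f\|_{\mathcal H}^2\le C_dN^{-v(\theta_0)}$. Therefore $G(\theta)\ge N^{v(\theta_0)}/C_d\ge N^{\beta'}$.

By (7), the function $v(\cdot-h)$ belongs to $\mathcal U$. Thus $U>\beta'$ near $\theta_0$, which proves lower semicontinuity. ∎

**Remark 1.** The verification of (7) uses $\Theta_0$ and $q$ only on a bounded set. It leaves margins of $\rho_0$ in distance and $\eta/2$ in value. Part (d) therefore remains true if $G$ is built from null regions that vary with $m$, provided their functions $D$ converge locally uniformly to that of $\Theta_0$.

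**Proof of Lemma 2.** *The pilot estimate.* Each block mean has variance $O\{\log m/(\rho^2L)\}=O(\rho^{-2})$, by (2). By Chebyshev's inequality, it is within $C/\rho$ of its expectation with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $m^{-2}$. So, with probability at least $1-d/m$,
$$
|\tilde\theta_j-\theta_j|\le\rho^{-2}\quad\text{for all }j .
$$
We condition on a pilot sample with this property.

*The Taylor remainder.* For entire $F$, real $\theta$ and $A>0$, define
$$
\|F\|_{\theta,A}^2=\sum_{k\in\mathbb N_0^d}\frac{|\partial^kF(\theta)|^2}{k!\,(AL)^{|k|}}
=\Big(\frac{AL}\pi\Big)^d\int_{\mathbb C^d}|F(z)|^2N^{-A|z-\theta|^2}.
$$
The two expressions agree by orthogonality of the monomials in $z-\theta$. The first shows that the norm decreases in $A$ and dominates $|F(\theta)|$.

Put $A_1=2-3\rho/4$, $A_2=2-\rho/2$ and $A_3=2-\rho/4$. By (5),
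$$
2q(s)-(2-\rho)|s-\theta|^2=(1-\rho/2)\{2q(s)-2|s-\theta|^2\}+\rho q(s)\le1+M(\theta)+\rho .
$$
Lemma 1(b) then gives $|G(z)|^2N^{-A_1|z-\theta|^2}\le N^{1+M(\theta)+13\rho-\rho|z-\theta|^2/4}$. Integrating,
$$
\|G\|_{\theta,A_1}^2\le N^{1+M(\theta)+14\rho}\quad\text{for all }\theta. \tag{8}
$$
The derivatives of $G-P_j$ of order at most $J$ vanish at $\tilde\theta_j$, and its higher derivatives are those of $G$. Hence
$$
\|G-P_j\|_{\tilde\theta_j,A_2}^2\le(A_1/A_2)^JN^3\le e^{-\rho J/8}N^3 .
$$
Minimizing a quadratic in $z$ shows that
$$
A_3|z-\theta_j|^2\ge A_2|z-\tilde\theta_j|^2-16\rho^{-1}|\theta_j-\tilde\theta_j|^2 .
$$
The integral form of the norm now yields
$$
\|G-P_j\|_{\theta_j,A_3}^2\le2^dN^{16\rho^{-5}+3-\rho^{-6}/8}\le N^{-2}. \tag{9}
$$
Since $\mathbb E\hat P_j=P_j(\theta_j)$, this proves the bound on the mean.

*The variance.* Let $W_{jk}$ be the statistic (4) with each $Z_{gij}$ replaced by $Z_{gij}-\mathbb EZ_{gij}$. Expanding the products in (4) about the means gives
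$$
\hat P_j=\sum_{|k|\le J}\frac{\partial^kP_j(\theta_j)}{k!}\,W_{jk}.
$$
Centered products over different index sets are uncorrelated, so
$$
\mathbb EW_{jk}W_{j'k'}=\mathbf 1(k=k')\prod_g\binom{n_1}{k_g}^{-1}\Big(\frac n{2L}\Sigma_{g,jj'}\Big)^{k_g}.
$$
For positive semidefinite matrices, Schur's inequality states that the entrywise product satisfies $\|\Sigma\circ\Sigma'\|\le\|\Sigma\|\max_j\Sigma'_{jj}$. For $k\ne0$, the matrix with entries $\prod_g\Sigma_{g,jj'}^{k_g}$ therefore has norm at most $\lambda(1+\delta)^{|k|}$. Also $\binom{n_1}{k_g}^{-1}\le k_g!/(n_1-J)^{k_g}$.

By the choice of $\rho$, each of $\delta$, $n_0/n$ and $J/n$ is $O(\rho^2)$. Thus
$$
\frac{(1+\delta)n}{2L(n_1-J)}\le\frac1{A_3L}.
$$
Combining these bounds with (8), (9) and Lemma 1(c),
$$
\operatorname{Var}T\le\frac\lambda{m^2}\sum_j\|P_j\|_{\theta_j,A_3}^2
\le\frac4m\sum_jN^{M(\theta_j)+14\rho}\le4N^{20\rho}\bar G .\qquad∎
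$$

**Proof of Lemma 3.** Choose $\eta>0$ with $U(\theta)+3\eta\le\beta'$. Choose $R$ so that $\eta R^2\ge1$ and $S=\{s\in\Theta_0:|s-\theta|\le R\}$ is nonempty.

Equip $C_0(\mathbb R^d)$ with the norm $\|e\|_w=\sup|e|N^w$. Let $\mathcal C$ be the set of functions $\phi_\nu+e$, where $\|e\|_w\le1$ and $\nu$ is a finitely supported signed measure on $S$ with total variation at most one. This set is convex and has nonempty interior. We claim that
$$
N^{-U(\theta)-2\eta}\phi_\theta\in\mathcal C. \tag{10}
$$

If (10) fails, the Hahn–Banach and Riesz theorems give a finite signed measure $\xi$ such that the entire function
$$
F(z)=(L/\pi)^{d/2}\int N^{-(z-x)^2}d\xi(x)
$$
satisfies
$$
\sup_S|F|+\int N^{-w}d|\xi|=1,\qquad F(\theta)\ge N^{U(\theta)+2\eta}.
$$
Since $h_x\le Q$ for all $x$, we have $|F|\le L^{d/2}N^Q$. So $v=\log_N(L^{-d/2}|F|)$ is psh, is at most $Q$, and is at most zero on $S$. Put
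$$
u=(1-\eta)v-\eta\operatorname{Re}(z-\theta)^2 .
$$
Then $u\le Q$, $u\le0$ on $S$, and $u\le1-\eta R^2\le0$ on $\Theta_0\setminus S$. Hence $u\in\mathcal U$. But $v(\theta)\le1$, so
$$
u(\theta)\ge v(\theta)-\eta\ge U(\theta)+\eta-o(1).
$$
This is impossible for large $N$, which proves (10).

Rescaling (10) gives
$$
N^{-\beta'}\phi_\theta=\phi_\nu+e,\qquad|\nu|(S)\le N^{-\eta},\qquad|e|\le N^{-\eta-w}.
$$
Let $K=\{s\in\Theta_0:|s-\theta|\le R+3\}$, and let $\pi_*$ be uniform on a fixed finite $\eta/3$-net of $K$. If $|x-\theta|\le R+2$ and $D(x)<1$, then $\phi_{\pi_*}(x)\ge c'N^{-D(x)^2-\eta}$ for a constant $c'>0$. Define
$$
\nu_0=\pi_*+\nu_+,\qquad\nu_1=\pi_*+\nu_-+N^{-\beta'}\delta_\theta,
$$
where $\delta_\theta$ is the point mass at $\theta$. Then $\phi_{\nu_1}-\phi_{\nu_0}=e$, and
$$
\big(\phi_{\nu_1}^{1/2}-\phi_{\nu_0}^{1/2}\big)^2\le\min\{e^2/\phi_{\pi_*},\,|e|\}.
$$
On $|x-\theta|\le R+2$, the first bound is $O(N^{-1-\eta})$ where $D<1$, and the second is at most $N^{-1-\eta}$ where $D=1$. Outside this ball, $e=N^{-\beta'}\phi_\theta-\phi_\nu$ has absolute integral at most $2\,\mathbb P(\chi_d^2>8L)=o(1/N)$. So the left side has integral $o(1/N)$.

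Both $\nu_0$ and $\nu_1$ have mass between one and two. Normalizing them to probability measures $\pi_0,\pi_1$ at most doubles the $L^2$ distance between the square roots. ∎

**Proof of Theorem 1.** (i) Under $H_0$, Lemma 1(a) gives $\bar G\le N^\rho$. By Lemma 2 and Chebyshev's inequality, the rejection probability is at most $d/m+16N^{-\rho}$, which tends to zero.

Choose $\beta'\in(\beta,\beta^*)$, and note that $\beta'<1$. Where $D=1$ we have $M=1$, so $G\ge N^{\beta'}$ by Lemma 1(c). The rest of $\Theta_1$ has compact closure in $\Theta_1$, so finitely many neighborhoods from Lemma 1(d) cover it. Thus $G\ge N^{\beta'}$ on $\Theta_1$. As $G\ge0$ on $\mathbb R^d$, we have $\bar G\ge N^{\beta'-\beta}$ under $H_1$. The acceptance probability is then at most $d/m+16N^{20\rho}/\bar G$, which tends to zero.

(ii) Choose $\theta\in\Theta_1$ and $\beta'$ with $U(\theta)<\beta'<\beta$. Divide the features into blocks of size $\lfloor\lambda\rfloor$, with at most one smaller block. Let the data be Gaussian with unit variances, identical within blocks and independent across blocks. Then (1) holds, and the number of blocks is between $N$ and $3N$.

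Draw the block parameters independently from $\pi_0$ or from $\pi_1$ of Lemma 3. The sufficient statistics are then i.i.d. with density $\phi_{\pi_0}$ or $\phi_{\pi_1}$. Squared Hellinger distance is subadditive over products, so the total variation distance between the two joint laws tends to zero.

The first prior is supported on $H_0$. Under the second, the number of full blocks at $\theta$ is binomial with success probability at least $N^{-\beta'}/2$ and diverging mean. Since $\beta'<\beta$, the hypothesis $H_1$ holds with probability tending to one. Every test therefore has risk at least $1-o(1)$. ∎

### Theoretical Results for Supremum p-Values

**Proof of Proposition 1.** Consider the monotone statistic $V=m^{-1}\sum_jm^{D(X_j)^2}$. Under $H_0$ we have $D(X_j)\le\min\{|X_j-\theta_j|,1\}$, so $\mathbb EV=O(L^{d/2})$. The test that rejects for $V>L^d$ thus has size tending to zero.

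Integrating over a ball of radius $1/L$ about the maximizer in $M(\theta_j)$ gives $\mathbb E\,m^{D(X_j)^2}\ge m^{M(\theta_j)-o(1)}$, uniformly in $\theta_j$. If $\beta<\inf_{\Theta_1}M$, then $\mathbb EV$ exceeds a fixed positive power of $m$ under $H_1$. Each summand is at most $m$, so $\operatorname{Var}V\le\mathbb EV$. Chebyshev's inequality gives consistency.

Now suppose that $M(\theta)<\beta'<\beta$ for some $\theta\in\Theta_1$. Since $\Theta_0$ is a cone, some point lies at distance two from it. Let $s_0\in\Theta_0$ be nearest to that point, and let $e$ be the unit vector from $s_0$ toward it. Let $s_1$ be the center of a ball of radius four inside $\Theta_0$.

Under $\mathbb P_0$, put every feature at $s_0$. Under $\mathbb P_1$, put each independently at $\theta$ with probability $m^{-\beta'}$, and at $s_1$ otherwise. Then $H_1$ holds with $\mathbb P_1$-probability tending to one.

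Let $\tau\in[0,1]$. On the ball of radius $1/L$ about $s_0+(\tau+2/L)e$ we have $\Delta>\tau$. Hence
$$
\mathbb P_0(\Delta_j>\tau)\ge c'L^{-d/2}m^{-\tau^2}.
$$
On the other hand, $\Delta_j>\tau$ implies $|X_j-\theta|^2\ge\tau^2-M(\theta)$. So, uniformly in $\tau\in[0,1]$,
$$
\mathbb P_1(\Delta_j>\tau)\le m^{M(\theta)-\beta'-\tau^2+o(1)}+m^{-3}\le\mathbb P_0(\Delta_j>\tau).
$$
For $\tau\in[-2,0)$, we have $\mathbb P_1(\Delta_j>\tau)\le m^{-\beta'}+m^{-3}\le\mathbb P_0(\Delta_j>0)$.

Thus $\Delta_j$, truncated to $[-2,1]$, is stochastically smaller under $\mathbb P_1$. Moreover, $\mathbb P_1(\Delta_j>1)$ and $\mathbb P_0(\Delta_j\le-2)$ are both $o(1/m)$. The two vectors of statistics can therefore be coupled so that, with probability tending to one, every coordinate under $\mathbb P_1$ is at most the one under $\mathbb P_0$. Any monotone test then has $\mathbb E_1\varphi\le\mathbb E_0\varphi+o(1)$. ∎

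**Proof of Proposition 2.** The first assertion follows from $B\le M\le U\le q$. Let $a$ and $a'$ be maximizers in $M(\theta)$ and $q(\theta)$. If $M(\theta)=q(\theta)$, then $u_a(\theta)\ge h_a(\theta)$. This forces $D(a)=1$, and hence $B(\theta)=q(\theta)$. We may therefore assume $M(\theta)<q(\theta)$.

Since $q(\theta)>1/2$, we have $D(a')>0$. Fix $0<\tau\le\min\{D(a'),D(\theta)\}$, and put
$$
Q_\tau=\max\Big\{\tfrac12+|t|^2,\ \sup_{D(x)\ge\tau}h_x\Big\}.
$$
This function is continuous and psh, is at most $Q$, and equals $q(\theta)$ at $\theta$. If $\operatorname{dist}(s,\Theta_0)<\tau/4$ and $D(x)\ge\tau$, then $|s-x|\ge3D(x)/4$. So $Q_\tau=\frac12+|t|^2$ at such points, and this function is strictly psh.

The set $F$ of points of $\Theta_0$ nearest to $a$ is finite, because each convex piece contains at most one. Let $0\le\chi\le1$ be smooth, equal to one near the origin, and supported in $|z|<\tau/4$. The complex Hessian of $\chi(z)\log|z|$ is bounded below. Hence, for small $\eta>0$,
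$$
v(z)=Q_\tau(z)+\eta\sum_{y\in F}\chi(z-y)\log|z-y|
$$
is psh. It satisfies $v\le Q$ and $v(\theta)=q(\theta)$, and $v\le-1$ on a neighborhood of $F$.

On $\Theta_0$ we have $u_a\le0$ and $v\le1$. Outside that neighborhood, $u_a$ is bounded above on $\Theta_0$ by a negative constant. So, for small $\epsilon>0$,
$$
(1-\epsilon)u_a+\epsilon v\le-\epsilon\quad\text{on }\Theta_0. \tag{11}
$$
This combination belongs to $\mathcal U$, and therefore $U(\theta)\ge(1-\epsilon)M(\theta)+\epsilon q(\theta)>M(\theta)$. ∎

**Lemma 4.** *Let $e$ be a real unit vector and $0<x_0<1$. If $s+xe\in\Theta_0$ for all $x\ge x_0$, then $U(s)\le3\sqrt{x_0}$.*

**Proof.** For $u\in\mathcal U$, the subharmonic function $\zeta\mapsto u(s+(x_0-\zeta)e)$ is at most two on the unit disc and at most zero on $[-1,0]$. The map $\zeta\mapsto\sqrt\zeta$ takes the slit disc to a half-disc. It shows that the harmonic measure of the circle at $x_0$ is $(4/\pi)\arctan\sqrt{x_0}$. The two-constants theorem (Ransford, 1995) gives $u(s)\le(8/\pi)\sqrt{x_0}$. ∎

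**Proof of Proposition 3.** (i) Let $P$ be the polynomial, and choose $C$ with $\log|P(z)|\le C+|z|^2$. For $0<\eta<1/2$, put
$$
u=(1-2\eta)h_a+\eta\{\log|P|-\operatorname{Re}z^2-C\}.
$$
Then $u\le(1-2\eta)Q+2\eta|t|^2\le Q$, and $u=-\infty$ on $\Theta_0$. Letting $\eta\to0$ and maximizing over $a$ gives $U(\theta)\ge q(\theta)\ge w(\theta)>1/2$.

(ii) Let $e$ be a unit vector interior to $\Theta_0$. For some $C>0$, we have $b\theta+xe\in\Theta_0$ whenever $x\ge Cb$. Now apply Lemma 4. ∎

### Theoretical Results for Absence/Presence Interactions

**Proof of Proposition 4.** We have $\operatorname{dist}(a,\Theta_0^\kappa)=(a_{\max}-\kappa a_{\min})_+/\bar\kappa$. Replacing $a$ by $(a_{\max},0)$ does not decrease $D(a)$ and does not increase the distance to $(b,0)$.

For $b\ge\bar\kappa$, all four exponents at $(b,0)$ equal one. For $b\le\bar\kappa$, it suffices to maximize over $a=(\bar\kappa\tau,0)$ with $\tau\in[0,1]$. The unconstrained maximizers and values are
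$$
\tau=\frac{\bar\kappa b}{\kappa^2},\quad M=\frac{b^2}{\kappa^2};
\qquad\qquad
\tau=\frac{2\bar\kappa b}{2\kappa^2+1},\quad q=\frac12+\frac{b^2}{2\kappa^2+1}.
$$
When the stated $\tau$ exceeds one, the value is instead $B=1-(\bar\kappa-b)^2$. In particular, $B=q$ exactly when $b^2\ge r_1$.

(i) The functions $B$, $M$ and $q$ are strictly increasing in $b$ on $[0,\bar\kappa]$, which gives the stated formulas. By lower semicontinuity, the infimum defining $\beta_\kappa(r)$ is attained, say at $b$. Suppose $r<r_1$. If $b>\sqrt r$, then $U(b,0)\ge M(b,0)>M(\sqrt r,0)$. If $b=\sqrt r$, Proposition 2 gives $U(b,0)>M(\sqrt r,0)$. For $r\ge r_1$, all the exponents agree.

(ii) It remains to show that $U(b,0)=q(b,0)$ for $b$ slightly below $\sqrt{r_1}$. Carry out the construction leading to (11) with $\theta=(\sqrt{r_1},0)$, $a=a'=(\bar\kappa,0)$ and $\tau=1/2$. That construction did not use the inequality $M(\theta)<q(\theta)$. Here $u_a=h_a$.

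Let $a_b$ be the maximizer in $q(b,0)$, so that $a_b\to a$ as $b\to\sqrt{r_1}$. For $b$ near $\sqrt{r_1}$, both $D(a_b)$ and $D(b,0)$ exceed $1/2$, so $v(b,0)=q(b,0)$. Consider $(1-\epsilon)h_{a_b}+\epsilon v$. It is negative at all real points outside a fixed ball. By (11) and uniform convergence inside that ball, it is at most zero on $\Theta_0$ for $b$ near $\sqrt{r_1}$. It therefore belongs to $\mathcal U$, and its value at $(b,0)$ is $q(b,0)$.

(iii) For the first assertion, choose $\beta'\in(\beta,1/2)$ with $\beta'+\kappa^2\beta'^2/(4r)\le1/2$. For $b\ge\sqrt r$, put $\gamma=\beta'/b$ and
$$
u(z)=\gamma\Big|\operatorname{Re}\sqrt{z_1^2-\kappa^2z_2^2}\Big|-\operatorname{Re}(z_1-b)^2 .
$$
The function $|\operatorname{Re}\sqrt\zeta|=\{(|\zeta|+\operatorname{Re}\zeta)/2\}^{1/2}$ is subharmonic, so $u$ is psh. Its first term vanishes on $\Theta_0^\kappa$, so $u\le0$ there. With $y^2=(s_1-b)^2+t_2^2$ and $y\ge0$, that term is at most
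$$
\gamma\sqrt{s_1^2+\kappa^2t_2^2}\le\gamma b+\gamma\kappa y\le\gamma b+\gamma^2\kappa^2/4+y^2\le\tfrac12+y^2 .
$$
Hence $u\le\frac12+|t|^2\le Q$, and $U(b,0)\ge u(b,0)=\beta'$.

For the second assertion, let $b=\sqrt r$ and $u\in\mathcal U$. For $\zeta=x+iy$, put
$$
f(\zeta)=\max\{u(z_1,\zeta):z_1^2=b^2+\zeta^2/\kappa^2\}.
$$
This is subharmonic, being the maximum of a subharmonic function over the fibers of a two-sheeted branched covering. On the curve,
$$
x^2/\kappa^2\le s_1^2\le b^2+x^2/\kappa^2,\qquad t_1^2\le y^2/\kappa^2 .
$$
It follows that $D(s_1,x)\le b/\bar\kappa$. Since $D$ is 1-Lipschitz, $q\le\frac12+D^2$. Therefore
$$
f(\zeta)\le C_0+C_1y^2,\qquad C_0=\tfrac12+b^2/\bar\kappa^2,\quad C_1=\bar\kappa^2/\kappa^2 .
$$
For real $\zeta$ with $|\zeta|\ge x_0:=\kappa b/\sqrt{\kappa^4-1}$, both points of the fiber lie in $\Theta_0^\kappa$, so $f\le0$.

Remove these two half-lines from the strip $|y|<\sqrt{C_0/C_1}$. On the resulting domain, $2\sqrt{C_0C_1}\operatorname{Re}\sqrt{x_0^2-\zeta^2}$ is harmonic and at least $2\sqrt{C_0C_1}\,|y|$. It thus dominates $f$ on the finite boundary. Since $f$ is bounded above in the strip, the extended maximum principle gives
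$$
u(b,0)\le f(0)\le2x_0\sqrt{C_0C_1}=2b\sqrt{C_0/(\kappa^2-1)} .\qquad∎
$$

### Theoretical Results for Differential Network Analysis

**Proof of Theorem 2(i).** An orthogonal transformation of each sample leaves $n-1$ i.i.d. centered observations. Set aside $\lceil\sqrt{n\log p}\rceil$ of them to estimate all variances and correlations, and put $\epsilon=(n^{-1}\log p)^{1/5}$. By chi-squared tail bounds and a union bound, with probability tending to one uniformly, every variance has relative error at most $\epsilon$ and every correlation has error at most $\epsilon$. We condition on such a preliminary sample.

Standardize the remaining observations by the estimated standard deviations, obtaining vectors $V_{gi}$. For each pair $j<k$, use the feature $c_{jk}V_{gij}V_{gik}$. Here $c_{jk}=1$ if both estimated correlations are at most $2\epsilon$ in absolute value, and $c_{jk}=2^{-1/2}$ otherwise.

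A product of standard normal variables with correlation $\varrho$ has variance $1+\varrho^2$. So every feature has variance at most $1+3\epsilon$. For $V\sim\mathcal N(0,\Omega)$,
$$
\operatorname{Var}\Big(\sum_{j<k}a_{jk}V_jV_k\Big)\le\|\Omega\|^2\sum_{j<k}a_{jk}^2 .
$$
Hence (1) and (2) hold with $\delta=3\epsilon$, $\lambda=2\Lambda^2$ and sample size $n(1-o(1))$. Also $L/\log m\to1$.

Under the null hypothesis, the feature parameters lie in $\Theta_0^{\kappa_m}$, where $\kappa_m=\kappa(1+\epsilon)/(1-\epsilon)$. Apply the test of Section 3.2 with this region. Lemma 1(a) and Lemma 2 are uniform in the region, so the size tends to zero.

Under the alternative, at least $m^{1-\beta}$ features have $\theta_{\min}=0$ and $\theta_{\max}\ge\sqrt r-o(1)$. This is immediate when $c_{jk}=1$. When $c_{jk}\ne1$, one true correlation exceeds $\epsilon$ in absolute value, so $\theta_{\max}\to\infty$. Choose $\beta'\in(\beta,\beta_\kappa(r))$. Lemma 1(c), Lemma 1(d), Remark 1 and compactness give $G\ge N^{\beta'}$ at all these features. The power tends to one as in the proof of Theorem 1. ∎

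**Proof of Theorem 2(ii).** We use subscripts to show the dependence on $\kappa$. Choose $\theta=(b,0)$ with $b\ge\sqrt r$ and $U_\kappa(\theta)<\beta$.

*Shrinking the null region.* Fix $\eta>0$ with $U_\kappa(\theta)+2\eta<\beta$, and let $R^2=1/\eta$. Let $\kappa'\uparrow\kappa$. On the ball $|s-\theta|\le R$, we have $q_{\kappa'}\to q_\kappa$ uniformly. Each point of $\Theta_0^\kappa$ in this ball enters $\Theta_0^{\kappa'}$, and stays there, after moving a distance $O(\kappa-\kappa')$ along the diagonal direction of its quadrant. By Lemma 4, $U_{\kappa'}\to0$ uniformly on these points.

So, for $\kappa'$ close to $\kappa$, each $u\in\mathcal U_{\kappa'}$ satisfies
$$
(1-\eta)u-\eta\operatorname{Re}(z-\theta)^2-\eta\in\mathcal U_\kappa .
$$
Consequently $U_{\kappa'}(\theta)\le U_\kappa(\theta)+2\eta<\beta$. Fix such a $\kappa'\in(1,\kappa)$, and fix $\beta'\in(U_{\kappa'}(\theta),\beta)$.

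*The priors.* Fix $0<\epsilon<\min\{1/4,\Lambda-1\}$ with $(1+4\epsilon)\beta'<\beta$. Apply Lemma 3 to $\Theta_0^{\kappa'}$ with $N=m^{1+4\epsilon}$ and $L=\log N$.

Split the genes into sets $\mathcal A$ and $\mathcal B$ of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. In sub-population $g$, generate
$$
V_{\mathcal A}\sim\mathcal N(0,I),\qquad V_{\mathcal B}=\Gamma_gV_{\mathcal A}+\xi,\qquad\xi\sim\mathcal N(0,I+E),
$$
with $\xi$ independent of $V_{\mathcal A}$.

We use the following fact (Vershynin, 2018, Section 4.4). A random matrix of dimensions at most $p$, with independent centered entries bounded by one, has norm $O(\sqrt p)$ with probability tending to one. The same holds for symmetric matrices. We may therefore fix a symmetric $E$, common to both sub-populations, with zero diagonal, off-diagonal entries $\pm c'\epsilon/\sqrt p$ and $\|E\|\le\epsilon$.

Put $\sigma^2=(1-2\epsilon)/n$ and
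$$
(\Gamma_{1,kj},\Gamma_{2,kj})=\sigma\sqrt{2L}\;\omega_{kj}\theta_{kj}.
$$
The $\omega_{kj}$ are independent random signs. Independently of them, the $\theta_{kj}$ are i.i.d. from $\pi_0$ or from $\pi_1$.

*The hypotheses hold.* The entries of $\Gamma_g$ are $O(\sqrt{\log p/n})$. Since $n\ge p\log^2p$, the norm bound and Hoeffding's inequality give, with probability tending to one,
$$
\|\Gamma_g\|=o(1),\qquad
\max_{k\ne l}|(\Gamma_g\Gamma_g')_{kl}|=O\big(n^{-1}p^{1/2}\log^{3/2}p\big)=o(p^{-1/2}).
$$
On this event, all gene variances are $1+o(1)$ and $\|\mathbf R_g\|\le1+\epsilon+o(1)\le\Lambda$. Pairs within $\mathcal A$ are uncorrelated in both sub-populations. Pairs within $\mathcal B$ have correlation $E_{kl}(1+o(1))$ in both. A cross pair with $\theta_{kj}\in\Theta_0^{\kappa'}$ has correlations in $\Theta_0^\kappa$. So the null hypothesis holds under $\pi_0$.

A cross pair with $\theta_{kj}=\theta$ is uncorrelated in the second sub-population. In the first, its squared correlation is at least
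$$
(1-2\epsilon)(1+4\epsilon)(1-o(1))\,\frac{2r\log m}n\ge\frac{2r\log m}n .
$$
Under $\pi_1$, the number of such pairs is binomial with mean at least $m^{1-(1+4\epsilon)\beta'}/4$. So the alternative holds with probability tending to one.

*The data are indistinguishable.* Let $\mathbf V_g$ be the data matrix of the genes in $\mathcal A$. Its law does not depend on the prior. With probability tending to one, $0\prec\mathbf V_g'\mathbf V_g\preceq(1+\epsilon)nI$.

Given such a $\mathbf V_g$, the least squares estimate of $\Gamma_g$ is sufficient. It is Gaussian with mean $\Gamma_g$ and known covariance
$$
(I+E)\otimes(\mathbf V_g'\mathbf V_g)^{-1}\succeq\sigma^2I .
$$
It can therefore be generated, without knowing $\Gamma_g$, by adding Gaussian noise to independent observations $\mathcal N(\Gamma_{g,kj},\sigma^2)$.

After we reveal the signs $\omega_{kj}$ and rescale, these observations are at most $m\le N$ i.i.d. draws from $\phi_{\pi_0}$ or from $\phi_{\pi_1}$. By Lemma 3, the total variation distance between the two laws tends to zero. Every sequence of tests is therefore powerless. ∎
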